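# Percolation clusters in the ground states of randomly signed 2SAT formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted maximum satisfiability, with one or two literals per clause, is studied on graphs whose edges independently receive randomly signed clauses. The variables can be split into blocks whose separate optima join to form an exact global optimum. For any fixed weights, these blocks are distributed exactly as the clusters of independent bond percolation. With at most one clause per edge and $\alpha$ 2-clauses per site, the lexicographically first ground state is insensitive to distant boundaries at every density $\alpha\le 2$ of the square lattice, and for $\alpha\le 12\sin(\pi/18)\approx2.08$ on the triangular lattice. Strictly below these densities, an exact algorithm runs in linear mean time. On the triangular lattice, and on the square lattice with random 1-clauses, this range is shown to extend beyond the percolation of contradictory components.

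---

Finding the ground state of a disordered magnet and satisfying as many clauses of a Boolean formula as possible are closely related tasks. Both are NP-hard in general, and both become easy when a sample falls into small pieces that can be solved separately. In a frustrated system, cutting a sample usually introduces an error proportional to the length of the cut, so the result is only approximate. It is therefore useful to know when a formula can be cut with no error at all.

Schwarz and Middleton [1] studied one such decomposition for 2SAT formulas on planar lattices. They used the contradictory strongly connected components (CSCs) of the implication digraph, which they found to percolate at clause density $\alpha_S=1.8245(5)$ on the triangular lattice. Their simulations indicated a unique ground state even at high density, and they conjectured that it can typically be found in linear time. They also noted that the "trimmed" projection of the implication digraph [2] is ordinary bond percolation, with a bond probability $\tilde p$. This projection discards conflicting implications, and it does not locate the CSC transition. We ask what it does measure in a formula that is full of contradictions.

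We find that it gives the exact law of a cost-free decomposition of the optimization problem. Uniqueness of the ground state and a linear-time algorithm follow when $\tilde p$ is subcritical. This proves the conjecture of Ref. [1] on the whole square lattice ensemble except its endpoint, and on the triangular lattice up to a density beyond $\alpha_S$.

The deterministic part of our argument adapts known ideas. An autarky is a partial assignment that satisfies every clause it touches, and every formula has a largest autark part [3]. The "sealed" sets used below may violate their interior clauses. They are a special case of the partial optimality criterion of Swoboda *et al.* [4], who also obtain a largest certified set and suggest searching in overlapping windows. What appears to be new is that this set has an exactly solvable distribution. Among earlier average-case results, correlation decay gives approximation schemes when random fields dominate the interactions, or for independent sets with special weight distributions [5]. Recent exact algorithms for randomly signed formulas on arbitrary graphs take exponential time [6].

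We place a Boolean variable on each site of a graph. The 1-clauses are arbitrary, and every possible clause is given an arbitrary nonnegative weight in advance. The edges then receive 2-clauses independently of one another. We assume only that, for each edge and each of the four literals at its ends,

$$\Pr[\text{some clause on the edge contains that literal}]=\tilde p. \tag{1}$$

Random weights and 1-clauses, independent of the 2-clauses, are covered by conditioning on them.

On a lattice of coordination number $z$, the *nonoverlapping* ensemble puts one uniformly signed clause on each edge with probability $2\alpha/z$, so that $\tilde p=\alpha/z$. The *overlapping* ensemble includes each of the four possible clauses independently with probability $p=\alpha/2z$, so that $\tilde p=2p-p^2$. These are the ensembles of Ref. [1], with the number of clauses allowed to fluctuate. We write $P_{\tilde p}$ for independent bond percolation with bond probability $\tilde p$, and $p_c$ for its threshold.

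For a finite set $U$ of sites, let $Z_U$ be the set of clauses whose variables all lie in $U$. The energy $E_U$ of an assignment is the total weight of the clauses of $Z_U$ that it violates. Fix an ordering of the sites, and let $\sigma^U$ be the lexicographically first minimizer of $E_U$.

We call $D\subseteq U$ *sealed in $U$* if every clause joining $D$ to $U\setminus D$ is satisfied by the value that $\sigma^D$ gives to its variable in $D$. In other words, $D$ is optimized in isolation and happens to satisfy all the clauses leaving it. The empty set and $U$ itself are sealed. Three facts hold for every formula.

(i) *If $D$ is sealed in $U$, then $\sigma^U=(\sigma^D,\sigma^{U\setminus D})$.* Since the weights are nonnegative, $E_U\ge E_D+E_{U\setminus D}$, and equality holds at this pair. Thus the pair minimizes $E_U$, and every minimizer of $E_U$ is a pair of minimizers of $E_D$ and $E_{U\setminus D}$. Among all such pairs, $(\sigma^D,\sigma^{U\setminus D})$ comes first.

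(ii) *If $D$ is sealed in $U$ and $D'$ is sealed in $U\setminus D$, then $D\cup D'$ is sealed in $U$.* The set $D$ is also sealed in $D\cup D'$, so (i) gives $\sigma^{D\cup D'}=(\sigma^D,\sigma^{D'})$. These values satisfy every clause leaving $D\cup D'$.

(iii) *If $D$ and $D'$ are both sealed in $U$, then $D'\setminus D$ is sealed in $U\setminus D$.* By (i), both $\sigma^D$ and $\sigma^{D'}$ are restrictions of $\sigma^U$. Hold the variables of $D\cap D'$ at these values. The clauses between $D\cap D'$ and $D'\setminus D$ leave $D$ and are therefore satisfied, so $E_{D'}$ equals $E_{D'\setminus D}$ plus a constant. It follows that $\sigma^{D'\setminus D}$ is the restriction of $\sigma^{D'}$. Any clause from $D'\setminus D$ to the rest of $U\setminus D$ leaves $D'$, and so it is satisfied by this restriction.

By (ii) and (iii), a union of sealed sets is sealed. Given $S\subseteq V$, with $V$ finite, there is therefore a largest set that is sealed in $V$ and disjoint from $S$. We call its complement the *core* $C_V(S)$. By (i), changing the 1-clauses on $S$ in any way leaves $\sigma^V$ unchanged outside the core.

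Our main result is the following. *On any finite graph, under assumption (1), and for all weights and 1-clauses,*

$$\Pr[C_V(S)=C]=P_{\tilde p}[\text{the set of sites connected to }S\text{ is }C]. \tag{2}$$

To prove this, let $S\subseteq C\subseteq V$. We claim that $C_V(S)=C$ exactly when $V\setminus C$ is sealed in $V$ and $C_C(S)=C$. If $V\setminus C$ is sealed, then by (ii) any nonempty set sealed in $C$ and avoiding $S$ would enlarge it. Conversely, by (iii), any enlargement would supply such a set. This establishes the claim.

Now condition on $Z_C$ and $Z_{V\setminus C}$. This decides whether $C_C(S)=C$, and it fixes $\sigma^{V\setminus C}$. It reveals nothing about the $b(C)$ edges between $C$ and $V\setminus C$. On each of these edges, sealing forbids clauses containing one specified literal, namely the false literal of the endpoint in $V\setminus C$. With $f(C)=\Pr[C_C(S)=C]$, Eq. (1) gives

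$$\Pr[C_V(S)=C\mid Z_{V\setminus C}]=f(C)\,(1-\tilde p)^{b(C)}. \tag{3}$$

Averaging, and summing over $C$, we obtain

$$\sum_{S\subseteq C\subseteq V}f(C)\,(1-\tilde p)^{b(C)}=1. \tag{4}$$

The term $C=V$ is $f(V)$. Applied to every induced subgraph containing $S$, Eq. (4) therefore determines $f$ by induction on the number of sites.

In percolation, let $g(C)$ be the probability that all of $C$ is connected to $S$ by open edges inside $C$. The right side of Eq. (2) is $g(C)(1-\tilde p)^{b(C)}$, so $g$ also satisfies Eq. (4), which is Gilbert's recursion for connectivity [7]. Hence $f=g$, and Eq. (2) follows.

The same calculation decomposes the entire formula. Let $C_1$ be the core of the first site. By Eq. (3), conditioning on $C_1$ does not bias the formula on the remaining sites. We may thus remove $C_1$, take the core $C_2$ of the first remaining site, and continue. Percolation clusters can be generated by the same steps, with the same probabilities. Together with (i), this shows that *the partition $C_1,C_2,\ldots$ has the law of the clusters of $P_{\tilde p}$, every clause between different blocks is satisfied by $\sigma^V$, and*

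$$\sigma^V=(\sigma^{C_1},\sigma^{C_2},\ldots),\qquad \min E_V=\sum_k\min E_{C_k}. \tag{5}$$

The weights and 1-clauses affect where the blocks lie in a given sample, but they have no effect on the statistics of the partition.

The blocks thus percolate at a density $\alpha_T$, defined by $\tilde p=p_c$, that is independent of the weights and 1-clauses. We use two standard facts. The square and triangular lattices have $p_c=1/2$ and $p_c=2\sin(\pi/18)$, with no infinite cluster at $p_c$ [8]. On any transitive lattice with $\tilde p<p_c$, the probability that a site is connected to distance $n$ is at most $e^{-cn}$ for some $c>0$ [9]. For nonoverlapping clauses,

$$\alpha_T^{\square}=2,\qquad \alpha_T^{\triangle}=12\sin(\pi/18)=2.0837\ldots \tag{6}$$

The first value is the largest density that the square lattice can hold. For overlapping clauses, $\alpha_T=2z(1-\sqrt{1-p_c})$, which is $2.343\ldots$ on the square lattice and $2.305\ldots$ on the triangular lattice.

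We next consider the influence of boundary conditions. Let $W$ be a window inside a finite region $\Lambda$. Apply Eq. (2) with $S$ the set of outside neighbors of $\Lambda$ and $V=\Lambda\cup S$. Calling a finite set sealed when $\sigma^D$ satisfies all the lattice clauses leaving it, we get

$$\Pr[\text{no sealed }D\text{ has }W\subseteq D\subseteq\Lambda]=P_{\tilde p}[W\leftrightarrow\Lambda^c]. \tag{7}$$

The proof of (i) is unchanged if some variables outside $D$ are frozen. When $D$ exists, the first minimizer in any finite region containing $\Lambda$ therefore equals $\sigma^D$ on $W$. This holds for free boundaries and for all fixed boundary values at once, including values chosen after inspecting the formula.

In particular, let $P(2L,L,w)$ be the probability that the first minimizer changes in a central window of side $w$ when a planar sample grows from side $L$ to side $2L$. For $\alpha<\alpha_T$,

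$$P(2L,L,w)\le w^2e^{-c'(L-w)}, \tag{8}$$

with $c'>0$ depending only on $\tilde p$ and the lattice. Exponential decay was observed in Ref. [1] for weighted formulas at $\alpha=1.7$, which is below $\alpha_T$ on either lattice.

Uniqueness extends to the critical point. *On the square and triangular lattices with $\alpha\le\alpha_T$, the first minimizers in growing regions almost surely converge to one limit, the same for all boundary conditions. If the weights are independent with continuous distributions, then almost surely all infinite-volume ground states violate the same set of clauses.* Here a ground state is an assignment that no finite change can improve.

Since there is no infinite open cluster, the right side of Eq. (7) tends to zero as $\Lambda$ grows. Almost surely, then, every finite window lies in a finite sealed set $D$, which gives the convergence. Any ground state must minimize $E_D$, since otherwise overwriting it by $\sigma^D$ would lower the energy. With continuous weights, distinct finite sets of clauses have distinct total weights, so all minimizers of $E_D$ violate the same clauses. This proves the second statement. The assignments themselves need not coincide, as a variable may appear only in clauses that are satisfied without it.

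The partition in Eq. (5) is defined through ground states, so it does not directly give an algorithm. Equation (7) does, because small sealed sets can be found by inspection. *Consider an $N$-site box in the triangular lattice or in a hypercubic lattice of any dimension $d$, with $\tilde p<p_c$. There is a deterministic algorithm that always returns an exact optimum and whose running time $T$ satisfies*

$$\overline{T^{\,k}}\le A_kN^k\qquad(k=1,2,\ldots). \tag{9}$$

The constants $A_k$ are independent of the weights and 1-clauses. We count an addition or comparison of weights as one step.

Regard the triangular lattice as $\mathbb Z^2$ with one diagonal per face, and measure distance in the maximum norm. Tile the box $V$ by cubes $Q$ of a fixed side $R$, truncated at its faces. Let $Q^+$ consist of the sites of $V$ within distance $R$ of $Q$. For each cube, search exhaustively for a set $D$ sealed in $V$ with $Q\subseteq D\subseteq Q^+$. This takes constant time per cube. If the search succeeds, fix the variables of $Q$ according to $\sigma^D$. By (i), all the values fixed in this way agree with $\sigma^V$.

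Call the other cubes *bad*, and group bad cubes that touch, even at a corner, into clusters. With the fixed values substituted, the energy is a constant plus a sum of independent terms, one for each cluster. Minimizing each term gives a global optimum.

By Eq. (2), a cube is bad with probability at most $\delta=R^de^{-cR}$. This event depends only on the edges touching $Q^+$. Cubes whose indices are congruent modulo 4 in every coordinate are therefore bad independently, and any $m$ cubes include at least $m/4^d$ from one such class. At most $(3^de)^m$ connected sets of $m$ cubes contain a given cube. Choosing $R$ large enough, we obtain

$$\Pr[Q\text{ lies in a cluster of at least }m\text{ cubes}]\le\big(3^de\,\delta^{1/4^d}\big)^m\le e^{-m}. \tag{10}$$

Exhaustive search on a cluster would be too slow to benefit from this bound, so we cut each cluster once more. For a cluster of $s$ sites, set $h=\lceil s^{1/(d+1)}\rceil$. By averaging, there is a residue $a$ such that at most $ds/h$ of its sites have a coordinate congruent to $a$ modulo $h$. Removing these sites leaves mutually nonadjacent pieces of at most $h^d$ sites each. For every assignment of the removed sites, optimize each piece by enumeration. The total cost is at most a polynomial in $s$ times

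$$2^{ds/h+h^d}=\exp O\big(s^{d/(d+1)}\big).$$

Since $s\le mR^d$, Eq. (10) bounds every moment of the cost of the cluster containing a given cube. Summing over cubes and applying Minkowski's inequality gives Eq. (9). The rare-region slowdown found near $\alpha=1.3$ in Ref. [1] is thus a property of the backtracking search used there, and it can be avoided throughout $\alpha<\alpha_T$.

The numerical value of $\alpha_S$ lies well below $\alpha_T^{\triangle}$, and the strict inequality can also be proved. Use nonoverlapping clauses, and let each site independently carry a uniformly signed 1-clause with probability $\gamma$. *On the triangular lattice for any $\gamma\ge0$, and on the square lattice for any $\gamma>0$, there is almost surely an infinite CSC for all $\alpha$ in some interval immediately below $\alpha_T$.* Recall that the clause $y\vee y'$ gives the implications $\bar y\to y'$ and $\bar y'\to y$, and that the 1-clause $y$ gives $\bar y\to y$. A CSC is a strongly connected component containing a literal and its negation.

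We use a result of Martineau and Severo [10], based on the enhancement method of Aizenman and Grimmett [11]. Let $B_u$ consist of a site $u$ and its neighbors. In bond percolation on either lattice, mark the sites independently with probability $\eta>0$. Grow a cluster from a given site along open edges. Whenever it contains a marked site $u$ with all edges inside $B_u$ open, add all sites at graph distance two from $u$, and continue. Their result is that this enhanced cluster is infinite with positive probability for all $\tilde p\ge p_\eta$, where $p_\eta<p_c$.

To apply it, condition on the presence of a small *seed* formula whose literals are all strongly connected. On the square lattice we take $x_0\wedge x_1\wedge(\bar x_0\vee\bar x_1)$. On the triangular lattice we take the example of Ref. [1], which occupies two triangles sharing a site:

$$(x_0\vee x_1)\wedge(\bar x_0\vee\bar x_2)\wedge(\bar x_1\vee\bar x_2)\wedge(x_2\vee x_3)\wedge(x_2\vee x_4)\wedge(\bar x_3\vee\bar x_4).$$

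We reveal the rest of the formula gradually. Call a site *double* once both its literals can be reached from the seed through revealed clauses. By contraposition, both literals then also lead back to the seed, so they belong to its CSC.

The exploration maintains a set $X$ of sites, initially the seed, each with a chosen reachable literal $\ell_v$. It makes the following moves for as long as either is possible.

(A) Reveal an unrevealed edge $uv$ with $u\in X$. Call it *open* if it carries a clause containing $\bar\ell_u$, and *closed* otherwise. If it is open and $v\notin X$, add $v$ with parent $u$, and let $\ell_v$ be the other literal of the clause.

(B) If a closed edge carries a clause and joins a double site $u\in X$ to a site $v\notin X$, add $v$ in the same way. That clause contains $\ell_u$, so its other literal is implied by $\bar\ell_u$.

The parent of a double site is double. Indeed, it has a reachable literal that leads through its child back to the seed, and contraposition makes the negation of that literal reachable.

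We also attach *flags* to edges and sites. A closed edge is flagged if it carries a clause. An open edge that adds a site is flagged by a fair coin. Any other open edge is flagged if its clause is $\bar\ell_u\vee\bar\ell_v$, which makes both of its ends double. When a site $v$ is added, we reveal its 1-clause and flag the site if that clause is $\bar\ell_v$, which makes $v$ double.

Whatever the past, an edge is open with probability $\tilde p$. It is flagged with probability $1/2$ if open and $\tilde p/(1-\tilde p)$ if closed, and a site is flagged with probability $\gamma/2$. Give the seed, and everything never revealed, fresh labels with the same distributions. The labels of all edges and sites are then independent.

Call $u$ *eligible* if all edges touching $B_u$ are flagged and, on the square lattice, all sites of $B_u$ are flagged too. Each flag is needed by a bounded number of sites. Given the open edges, its probability is bounded below uniformly for $1/4\le\tilde p\le1/2$. It therefore dominates the maximum of independent bits, one for each site that needs it. Hence the eligible sites contain a set of independent marks, independent of the open edges, with a density $\eta>0$ that does not depend on $\tilde p$ in this range.

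Suppose that the exploration stops. Then no open edge leaves $X$. Let $u\in X$ be marked, with all edges inside $B_u$ open. We claim that every site of $B_u$ is double. On the square lattice, each is flagged or belongs to the seed. On the triangular lattice, each lies in a triangle of open flagged edges. The edges joining sites to their parents form a forest, so some side of this triangle is not such an edge, and both its ends are double. The third corner is either an end of another such side or the parent of one of these two, so it is double as well.

All edges leaving $B_u$ are flagged and no move is available, so $X$ contains every site at distance two from $u$. Thus a stopped exploration contains the enhanced cluster of a seed site. For $\max(p_\eta,1/4)\le\tilde p<p_c$, the exploration consequently runs forever with positive probability. Open clusters are finite in this range, so it then makes infinitely many moves of type (B), and there are infinitely many double sites. An infinite CSC therefore has positive probability, and by ergodicity it exists almost surely.

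The threshold $p_c$ for insensitivity to boundaries cannot be raised for general graphs. Take a $z$-regular tree with nonoverlapping clauses, positive weights, no 1-clauses, and $\tilde p>p_c=1/(z-1)$. The implications from $x$ and from $\bar x$, followed through different neighbors, form supercritical branching processes. With positive probability, a doubly infinite chain of implications therefore passes through $x$. Setting its literals all true, or all false, extends outward to a satisfying assignment of the tree. Used as boundary conditions at any distance, these two assignments force opposite values of $x$.

In mean field, each pair of variables carries a clause with probability $2\alpha/(N-1)$. The blocks are then distributed as the components of a random graph of mean degree $\alpha$, and $\alpha_T=1$ is the usual satisfiability threshold [2]. *For fixed $\alpha<1$, and any weights and 1-clauses fixed in advance, an exact optimum can be found in polynomial time with probability tending to one.* Taking the 2-clauses to be very heavy, this includes finding a cheapest satisfying assignment.

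To see this, add the variables one at a time. By (i), adding $x$ changes the first minimizer only on the core of $x$. The core is connected by clauses, since a part not connected to $x$ would be sealed. By Eq. (2) and the exponential tail of subcritical components, all $N$ cores have at most $A\log N$ sites with probability tending to one, for a suitable $A$. Counting spanning trees shows that the mean number of connected $s$-site sets containing $x$ is at most $(2e)^s$. Trying every assignment on every such set with $s\le A\log N$ takes polynomial mean time.

In summary, a randomly signed 2SAT formula can be cut, at no cost in energy, into blocks distributed as bond percolation clusters. The resulting transition coincides with the satisfiability threshold in mean field. On a lattice it remains sharp although the formula is unsatisfiable, and below it the ground state is locally determined and can be computed in linear mean time. We have not obtained linear time at $\alpha=\alpha_T$ itself, and the argument does not address positive temperature. For $\alpha>\alpha_T$ on the triangular lattice, Eq. (7) shows that some sites lie in no finite sealed set. Proving the uniqueness expected there [1] will require a different certificate of optimality.

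---

[1] J. M. Schwarz and A. A. Middleton, *Percolation of unsatisfiability in finite dimensions*, arXiv:cond-mat/0309240.

[2] B. Bollobás, C. Borgs, J. T. Chayes, J. H. Kim, and D. B. Wilson, Random Struct. Algorithms **18**, 201 (2001).

[3] B. Monien and E. Speckenmeyer, Discrete Appl. Math. **10**, 287 (1985); O. Kullmann, Discrete Appl. Math. **107**, 99 (2000).

[4] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, and B. Savchynskyy, *Partial optimality by pruning for MAP-inference with general graphical models*, arXiv:1410.6641, Theorem 1 and Corollary 2.

[5] D. Gamarnik, D. A. Goldberg, and T. Weber, *Correlation decay in random decision networks*, arXiv:0912.0338.

[6] K. Kutzkov, *Accumulating pruning constraints: new exact polynomial-space algorithms for Max 2-SAT*, arXiv:2610.39992; see also *Semi-random MAX-k-CSP in $(2-\epsilon)^n$ time*, arXiv:2612.10895.

[7] E. N. Gilbert, Ann. Math. Stat. **30**, 1141 (1959).

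[8] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960); H. Kesten, Commun. Math. Phys. **74**, 41 (1980); J. C. Wierman, Adv. Appl. Probab. **13**, 298 (1981); G. Grimmett, *Percolation*, 2nd ed. (Springer, Berlin, 1999), Chap. 11.

[9] H. Duminil-Copin and V. Tassion, Commun. Math. Phys. **343**, 725 (2016). The original proofs are due to Menshikov and to Aizenman and Barsky.

[10] S. Martineau and F. Severo, *Strict monotonicity of percolation thresholds under covering maps*, arXiv:1803.09686, Proposition 4.2 with $r=1$.

[11] M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991).
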